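# Exact Limits of Kernel Classification for Large Dimensional Non-Gaussian Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this article, we determine the smallest error achievable by any algorithm that sees $n$ labeled vectors of $\mathbb R^p$ through their pairwise angles, when $n$ and $p$ grow proportionally. The two classes are nearly white, consist of independent blocks of features, and contain a Gaussian component, such as white noise of any fixed power. Their moments of order three and above need not match. Below a positive ratio $n/p$, we show that the log-likelihood ratio of the whole matrix of angles is asymptotically the output of an explicit kernel machine of degree three. The optimal error is a closed-form function of the means, covariances and third cumulants. It agrees with the Gaussian prediction exactly when the classes have asymptotically equal third cumulants. A bound on $n/p$ is necessary, since the optimal error can fall from $1/2$ to $0$ as this ratio increases.

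## I. Introduction

Random matrix theory gives precise descriptions of kernel methods when the number $n$ of data and their dimension $p$ are comparable [2], [3]. For the least squares support vector machine (LS-SVM) on a Gaussian mixture, Liao and Couillet [1] computed the limiting error and its dependence on the kernel. Their analysis leaves three questions.

1. LS-SVM matches a Neyman–Pearson oracle in *rate* (see also [5]). What is the smallest *error* that a method trained on $n$ data can reach?
2. They suggest that the kernels $f(\mathbf x_i^{\mathsf T}\mathbf x_j/\sqrt p)$ of [4] could improve the constants. Which such kernel is best?
3. Their Gaussian formulas fit non-Gaussian images, with and without added noise. When is the Gaussian model the right benchmark?

Later work has mostly dealt with given algorithms or with spectra. Kammoun and Couillet [6] identified the scale at which kernels detect a difference of covariances. Liao and Couillet [7] reduced the spectrum of a normalized kernel to that of a cubic one. In their model the classes share one entry distribution, and the cubic term only adds noise. Seddik et al. [8] proved Gaussian universality for the resolvent of the Gram matrix of concentrated data.

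For arbitrary algorithms, exact limits are available on Gaussian mixtures, as in [9]. Lower bounds for rotation invariant learners [12], [13] give orders of magnitude of the sample size. The central limit theorems for non-Gaussian Gram matrices in [10], [11] require $n^3\ll p$. To our knowledge, no exact optimal error was known for classes with proportionally many non-Gaussian features at $n\asymp p$.

We answer the three questions in the model of Section III. Our main finding is that six kernel averages carry all the information that the $n(n+1)/2$ angles hold about a new label. In the symmetric case, the optimal error is asymptotically $Q(\sqrt{\mathfrak J}/2)$ with

$$\mathfrak J=\frac{\|\Delta\boldsymbol\mu\|^4}{\|\Delta\boldsymbol\mu\|^2+4p/n}+\frac{n\|\Delta\mathbf C\|_F^4}{8p^2}+\frac{n\|\Delta\mathbf S\|_F^4}{24p^3}, \tag{1}$$

where $\Delta\boldsymbol\mu,\Delta\mathbf C,\Delta\mathbf S$ are the differences of the first three cumulants of the classes.

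Because of the last term, the result cannot come from replacing the data by Gaussian data. We replace only a few features at a time, and use the rotational symmetry that these few acquire to identify the derivative of the log-likelihood. The replacement follows Lindeberg's principle [14]. Its error is bounded by a Hermite second moment computation, an idea used for a single hidden direction in [15], [16]. We also use the classical splitting of a noncentral Wishart matrix [17] and Le Cam's notion of asymptotic sufficiency [18].

Section II defines the problem and Section III gives the main results. Section IV treats the link with LS-SVM, rules that also see the norms, and larger training sets. Section V concludes, and the main proofs are in the appendices.

*Notations.* For tensors, $\langle\cdot,\cdot\rangle$ and $\|\cdot\|_F$ are the Frobenius product and norm. For a symmetric tensor, $\operatorname{tr}$ contracts two indices, and $\operatorname{tr}^l$ does so $l$ times. The $c$-th entry of $\mathbf x$ is $x[c]$. We write $\phi$ for the standard Gaussian density in any dimension, $Q$ for the Gaussian tail function, and $\mathbf H_r=(-\nabla)^r\phi/\phi$ for the Hermite tensors. In dimension one, $H_1(s)=s$, $H_2(s)=s^2-1$ and $H_3(s)=s^3-3s$.

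## II. Problem statement

Let $\mathbf x_1,\dots,\mathbf x_n\in\mathbb R^p$ be independent. Among them, $n_1$ belong to class $\mathcal C_1$ (label $y_i=-1$) and $n_2$ to class $\mathcal C_2$ (label $y_i=1$). An independent test datum $\mathbf x=\mathbf x_0$ comes from either class with probability $1/2$.

A *rule* is a measurable function $F(\mathbf x_0,\dots,\mathbf x_n)\in[0,1]$, the probability of answering $\mathcal C_2$. It may depend on the training labels and on the true distributions, and its computational cost is unrestricted.

We call a function *invariant* if it is unchanged when one orthogonal matrix is applied to all the data. We call it *angular* if it is also unchanged when any single datum is multiplied by a positive number. Angular rules are thus the invariant rules applied to normalized data. The smallest errors in the two families are denoted $R_{\rm inv}$ and $R_{\rm ang}$.

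Invariant rules include SVM and LS-SVM with any radial or inner-product kernel and any penalty, as well as nearest neighbors. They also include fully connected networks trained by gradient descent from an i.i.d. Gaussian first layer [12], [13]. By averaging over the orthogonal group, $R_{\rm ang}$ is also the minimax error of *all* rules on normalized data when the orientation of the problem is unknown.

The statistics that will matter are the vectors $\mathbf T_1,\mathbf T_2,\mathbf T_3\in\mathbb R^2$ defined by

$$[\mathbf T_m]_a=\frac{\sqrt p}{n_a}\sum_{i\in\mathcal C_a}H_m(\theta_i),\qquad \theta_i=\sqrt p\,\frac{\mathbf x^{\mathsf T}\mathbf x_i}{\|\mathbf x\|\|\mathbf x_i\|},$$

where sums over $i\in\mathcal C_a$ always run over training data.

## III. Main results

### A. Model and assumptions

Class $\mathcal C_a$ has mean $\boldsymbol\mu_a$, covariance $\mathbf C_a$ and third cumulant $\mathbf S_a=\mathbb E(\mathbf x-\boldsymbol\mu_a)^{\otimes3}$. Fix an integer $k$ and a constant $K$.

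**Assumption 1 (Growth Rate).** In some orthonormal basis common to both classes, the following hold.

- **Sizes:** $p/n\to\bar c_0\in(0,\infty)$ and $n_a/n\to\bar c_a>0$.
- **Features:** a datum of $\mathcal C_a$ consists of $p/k$ independent blocks $\mathbf z_j\in\mathbb R^k$, with densities $\pi_{aj}$ and $\mathbb E\exp(\|\mathbf z_j\|^2/K)\le2$.
- **Means:** $\|\boldsymbol\mu_a\|_\infty\le Kp^{-1/2}$.
- **Covariances:** $\|\mathbf C_a-\mathbf I_p\|\le Kp^{-1/4}$ and $|\operatorname{tr}(\mathbf C_a-\mathbf I_p)|\le K\sqrt p$.

The last two items are the critical scales of [1], [6]. The densities $\pi_{1j}$ and $\pi_{2j}$ may nonetheless differ by a fixed amount in every block, in which case the oracle error tends to zero.

**Assumption 2 (Gaussian Component).** One of the following holds.

- **(A) White noise.** For a fixed $\sigma\in(0,1]$, each $\pi_{aj}$ is the convolution of a probability law with $\mathcal N(0,\sigma^2\mathbf I_k)$. Moreover $n\le\alpha p$, where $\alpha=\alpha(k,K,\sigma)>0$ is the constant chosen in the proof of Lemma 3.
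- **(B) Background features.** At least $q$ coordinates lie in blocks that are standard Gaussian in both classes, with $\liminf q/p>0$. All densities are $C^1$ and satisfy $\pi_{aj}+\|\nabla\pi_{aj}\|\le Ke^{-\|\mathbf z\|^2/3}$. Moreover $7n\chi^2\le q$, where $\chi^2=\max_{a,j}\int\pi_{aj}^2/\phi-1$.

Case (A) covers, for example, bounded features with added noise. Case (B) requires no noise on the informative features, and allows any ratio $n/p$ when they are mildly non-Gaussian.

### B. Asymptotic behavior of the optimal decision function

Let $\mathbf M_{1,a}=\boldsymbol\mu_a$, $\mathbf M_{2,a}=\mathbf C_a-\mathbf I_p$, $\mathbf M_{3,a}=\mathbf S_a$ and $\mathbf D=\operatorname{diag}(p/n_1,p/n_2)$. For $m=1,2,3$, define

$$\boldsymbol\Gamma_m=\left\{\frac{\langle\mathbf M_{m,a},\mathbf M_{m,b}\rangle}{p^{(m-1)/2}}\right\}_{a,b=1}^2,\qquad \boldsymbol\delta_m=\boldsymbol\Gamma_m\binom{-1}{1},$$

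$$\mathbf V_1=\mathbf D+\boldsymbol\Gamma_1,\qquad \mathbf V_2=2\mathbf D,\qquad \mathbf V_3=6\mathbf D .$$

These quantities and the $\mathbf V_m^{-1}$ are bounded. Finally, set

$$g(\mathbf x)=\sum_{m=1}^3\boldsymbol\delta_m^{\mathsf T}\mathbf V_m^{-1}\left(\mathbf T_m-\tfrac12\boldsymbol\Gamma_m\mathbf 1_2\right),\qquad \mathfrak J_m=\boldsymbol\delta_m^{\mathsf T}\mathbf V_m^{-1}\boldsymbol\delta_m,\qquad \mathfrak J=\sum_{m=1}^3\mathfrak J_m .$$

Thus $g$ is a kernel machine with one cubic kernel per class.

**Theorem 1 (Asymptotic Sufficiency).** *Let Assumptions 1 and 2 hold, and let $\boldsymbol\Theta$ be the matrix of all angles between $\mathbf x_0,\dots,\mathbf x_n$. Then*

$$\mathbb E\left|{\rm P}(\mathbf x\in\mathcal C_2\mid\boldsymbol\Theta)-\frac1{1+e^{-g(\mathbf x)}}\right|\to0 .$$

The proof is in Appendix A. The distribution of $g$ is given by the next result, proved in Appendix B. There, "asymptotically" means along every subsequence on which the parameters converge.

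**Theorem 2 (Gaussian Approximation).** *Let Assumptions 1 and 2 hold, without the bounds on $n$ in Assumption 2. For $\mathbf x\in\mathcal C_a$, the vectors $\mathbf T_m$ are asymptotically independent and Gaussian, with mean the $a$-th column of $\boldsymbol\Gamma_m$ and covariance $\mathbf V_m$. In particular, $g(\mathbf x)$ is asymptotically $\mathcal N((-1)^a\mathfrak J/2,\mathfrak J)$.*

**Corollary 1 (Optimal Error Rate).** *Under Assumptions 1 and 2,*

$$R_{\rm ang}-Q\left(\tfrac12\sqrt{\mathfrak J_1+\mathfrak J_2+\mathfrak J_3}\right)\to0,$$

*and the sign of $g(\mathbf x)$ has error $R_{\rm ang}+o(1)$.*

*Proof.* The best angular rule is the Bayes rule given $\boldsymbol\Theta$. The excess error of the sign of $g$ is at most twice the expectation in Theorem 1. Pass to a subsequence on which all parameters converge. If the limit of $\mathfrak J$ is positive, Theorem 2 gives the error. If it is zero, the posterior probability tends to $1/2$, and so does the error of every angular rule. ∎

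**Remark 1 (Validity of the Gaussian Model).** Gaussian classes with the same means and covariances have the same $\mathfrak J_1,\mathfrak J_2$, and have $\mathfrak J_3=0$. The two entries of $\boldsymbol\delta_3$ differ by $\|\Delta\mathbf S\|_F^2/p$, and both are $O(\|\Delta\mathbf S\|_F/\sqrt p)$. The Gaussian formula is therefore correct if and only if $\|\mathbf S_2-\mathbf S_1\|_F^2=o(p)$. A skewness shared by the classes has no effect on $R_{\rm ang}$, and neither has any cumulant of order four or more.

**Remark 2 (Choice of the Kernel).** On Gaussian data in this model, no kernel, loss or penalty improves on a quadratic kernel machine. When the skewnesses differ, the cubic term of a normalized kernel gives a strict gain. For instance, take i.i.d. standardized features with skewness $-\kappa$ in $\mathcal C_1$ and $\kappa$ in $\mathcal C_2$. The Gaussian model predicts an error of $1/2$, whereas

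$$R_{\rm ang}=Q\big(\kappa^2\sqrt{n/(6p)}\big)+o(1).$$

The optimal rule can be tuned from the training set alone.

**Lemma 1.** *Let $[\hat{\boldsymbol\Gamma}_m]_{ab}$ be the average of $\sqrt p\,H_m(\sqrt p\cos\angle(\mathbf x_i,\mathbf x_{i'}))$ over distinct $i\in\mathcal C_a$, $i'\in\mathcal C_b$. Then $\hat{\boldsymbol\Gamma}_m-\boldsymbol\Gamma_m\to0$ in probability.*

*Proof.* By (3) in Appendix A, each summand has mean $[\boldsymbol\Gamma_m]_{ab}+o(1)$, and its conditional mean given one datum has bounded variance. The summand itself has variance $O(p)$. The average therefore has variance $O(n^{-1}+pn^{-2})$. ∎

Using $\hat{\boldsymbol\Gamma}_m$ in place of $\boldsymbol\Gamma_m$ changes $g$ by $o(1)$ in probability. A single algorithm of cost $O(n^2p)$ thus attains the optimum on every instance of the model.

## IV. Special cases and further discussions

### A. Symmetric classes and LS-SVM

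Suppose $n_1=n_2$ and $\|\mathbf M_{m,1}\|_F=\|\mathbf M_{m,2}\|_F$ for each $m$. Then $(-1,1)^{\mathsf T}$ is an eigenvector of every $\boldsymbol\Gamma_m$, so $\mathfrak J$ reduces to (1). Also $g(\mathbf x)=\frac{2\sqrt p}n\sum_iy_if^*(\theta_i)$, with

$$f^*=\frac{\|\Delta\boldsymbol\mu\|^2}{\|\Delta\boldsymbol\mu\|^2+4p/n}H_1+\frac{n\|\Delta\mathbf C\|_F^2}{8p^{3/2}}H_2+\frac{n\|\Delta\mathbf S\|_F^2}{24p^2}H_3 .$$

For balanced classes and penalty $\gamma\to0$ at fixed $n$, the LS-SVM coefficients of [1, Eq. (2)] are $\gamma y_i/n+O(\gamma^2)$. Hence LS-SVM with kernel $f^*$, a small enough penalty and a suitable threshold is optimal among all angular rules.

### B. Rules that also see the norms

Let $\psi=(\|\mathbf x\|^2-p)/\sqrt p$, with mean $t_a$ and variance $v_a$ in class $\mathcal C_a$.

**Theorem 3 (All Invariant Rules).** *Let Assumptions 1 and 2 hold, and suppose $\|\operatorname{tr}\mathbf S_a\|=o(\sqrt p)$ for $a=1,2$. Then, up to $o(1)$, $R_{\rm inv}$ is the Bayes error between the two laws*

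$$\mathcal N\big((-1)^a\sqrt{\mathfrak J}/2,\,1\big)\otimes\mathcal N(t_a,v_a),\qquad a=1,2.$$

*If $v_1-v_2\to0$, this is $Q\big(\frac12\sqrt{\mathfrak J+(t_2-t_1)^2/v_1}\big)+o(1)$.*

The proof is in Appendix C. The extra condition says that $\psi$ is asymptotically uncorrelated with $\mathbf x$. It holds for features symmetric about their means. It also holds for planar blocks invariant under rotation by $2\pi/3$, for which $\mathfrak J_3$ can be positive. Fourth moments enter the result only through $v_1$ and $v_2$.

### C. Larger training sets

Corollary 1 cannot hold at all ratios $n/p$.

**Proposition 1.** *Let the features be i.i.d., with fixed standardized laws $\pi_1\ne\pi_2$ that are Lipschitz images of Gaussian vectors. There is $\alpha'<\infty$ such that $R_{\rm ang}\to0$ whenever $n_1,n_2\ge\alpha'p$.*

*Proof.* Choose a 1-Lipschitz function $w$ with $\int w\,d\pi_2-\int w\,d\pi_1=30\epsilon>0$. Set $W(\mathbf x)=p^{-1}\sum_cw(x[c])$, which is $p^{-1/2}$-Lipschitz. For orthogonal $\mathbf O$, let $m_a(\mathbf O)$ be the mean of $W(\mathbf O\mathbf x)$ in $\mathcal C_a$. Let $\hat m_a(\mathbf O)$ be the class average of $W(\mathbf O\tilde{\mathbf x}_i)$, where $\tilde{\mathbf x}=\sqrt p\,\mathbf x/\|\mathbf x\|$.

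By Gaussian concentration, the class average of $W(\mathbf O\mathbf x_i)$ is within $\epsilon$ of $m_a(\mathbf O)$, except with probability $2e^{-c\epsilon^2n_ap}$. The orthogonal group has an $\epsilon$-net in operator norm of size at most $(3/\epsilon)^{p^2}$. Furthermore,

$$|W(\mathbf O\tilde{\mathbf x})-W(\mathbf O'\mathbf x)|\le\|\mathbf O-\mathbf O'\|+\big|\|\mathbf x\|/\sqrt p-1\big| .$$

For large $\alpha'$, a union bound thus gives $\sup_{\mathbf O}|\hat m_a-m_a|\le4\epsilon$ with probability tending to one.

On this event, any maximizer $\hat{\mathbf O}$ of $\hat m_2-\hat m_1$ satisfies $(m_2-m_1)(\hat{\mathbf O})\ge14\epsilon$. A test datum of $\mathcal C_a$ has $W(\hat{\mathbf O}\tilde{\mathbf x})-m_a(\hat{\mathbf O})\to0$ in probability. Thresholding at $(\hat m_1+\hat m_2)(\hat{\mathbf O})/2$ therefore has vanishing error. The argument holds for any choice of maximizer, so we may first rotate all data uniformly at random, which makes the rule angular. ∎

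Take two such laws, both containing white noise, with the same first three moments. For balanced classes, the optimal error tends to $1/2$ when $n\le\alpha p$ and to $0$ when $n\ge2\alpha'p$.

## V. Concluding remarks

In the range studied here, classification from angles depends on exactly three cumulants, and a cubic kernel machine extracts all the available information. No invariant method on normalized data does better, even one that learns its own features.

The result does not cover general covariances, long-range dependence between features, or data without a Gaussian component. Theorem 3 leaves open the case where the norm is correlated with the features. Finally, we have only placed the ratio at which kernels stop being optimal between two constants, and have not found its value.

## References

[1] Z. Liao and R. Couillet, "A large dimensional analysis of least squares support vector machines," *IEEE Trans. Signal Process.*, 2019, arXiv:1701.02967.

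[2] N. El Karoui, "The spectrum of kernel random matrices," *Ann. Statist.*, 2010.

[3] R. Couillet and F. Benaych-Georges, "Kernel spectral clustering of large dimensional data," *Electron. J. Stat.*, 2016.

[4] X. Cheng and A. Singer, "The spectrum of random inner-product kernel matrices," *Random Matrices Theory Appl.*, 2013.

[5] R. Couillet, Z. Liao and X. Mai, "Classification asymptotics in the random matrix regime," *EUSIPCO*, 2018.

[6] A. Kammoun and R. Couillet, "Covariance discriminative power of kernel clustering methods," *Electron. J. Stat.*, 2023.

[7] Z. Liao and R. Couillet, "Inner-product kernels are asymptotically equivalent to binary discrete kernels," arXiv:1909.06788.

[8] M. E. A. Seddik, C. Louart, M. Tamaazousti and R. Couillet, "Random matrix theory proves that deep learning representations of GAN-data behave as Gaussian mixtures," *ICML*, 2020.

[9] M. Lelarge and L. Miolane, "Asymptotic Bayes risk for Gaussian mixture in a semi-supervised setting," *CAMSAP*, 2019.

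[10] S. Bubeck and S. Ganguly, "Entropic CLT and phase transition in high-dimensional Wishart matrices," *Int. Math. Res. Not.*, 2018.

[11] D. Mikulincer, "A CLT in Stein's distance for generalized Wishart matrices and higher order tensors," arXiv:2002.10846.

[12] A. Y. Ng, "Feature selection, $L_1$ vs. $L_2$ regularization, and rotational invariance," *ICML*, 2004.

[13] Z. Li, Y. Zhang and S. Arora, "Why are convolutional nets more sample-efficient than fully-connected nets?" *ICLR*, 2021.

[14] S. Chatterjee, "A generalization of the Lindeberg principle," *Ann. Probab.*, 2006.

[15] I. Diakonikolas, D. Kane and A. Stewart, "Statistical query lower bounds for robust estimation of high-dimensional Gaussians and Gaussian mixtures," *FOCS*, 2017.

[16] E. Székely, L. Bardone, F. Gerace and S. Goldt, "Learning from higher-order correlations, efficiently: hypothesis tests, random features, and neural networks," *NeurIPS*, 2024.

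[17] R. J. Muirhead, *Aspects of Multivariate Statistical Theory*, Wiley, 1982.

[18] L. Le Cam, *Asymptotic Methods in Statistical Decision Theory*, Springer, 1986.

[19] H. Weyl, *The Classical Groups*, Princeton University Press, 1939.

## Appendix A. Proof of Theorem 1

For $t\in[0,1]$, let $\mathbb E_t$ denote expectation when the blocks of $\mathbf x_0$ are independent with densities $\pi_j^t=(1-t)\pi_{1j}+t\pi_{2j}$. The endpoints $t=0$ and $t=1$ are the two classes. The analogue of $\mathbf M_{m,a}$ for this law is $(1-t)\mathbf M_{m,1}+t\mathbf M_{m,2}$, with an error per block of $0$, $O(p^{-1})$ and $O(p^{-1/2})$ for $m=1,2,3$.

Put $\mathbf e_t=(1-t,t)^{\mathsf T}$ and $\varepsilon=p^{-1/4}$. Let $\mathbf z_{ij}$ be block $j$ of $\mathbf x_i$, and let a bar denote centering. Throughout, $F$ is invariant with $|F|\le1$. All estimates are uniform in $F$, in $t$ and in the block indices. Our goal is to show that, for angular $F$,

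$$\frac d{dt}\mathbb E_tF=\mathbb E_t[F\ell_t]+o(1),\qquad \ell_t=\sum_{m=1}^3\boldsymbol\delta_m^{\mathsf T}\mathbf V_m^{-1}(\mathbf T_m-\boldsymbol\Gamma_m\mathbf e_t). \tag{2}$$

### A.1 Linearization of the kernel averages

**Lemma 2.** *For $i\in\mathcal C_a$, with errors tending to zero in $L^2$,*

$$\sqrt p\,\mathbb E[H_m(\theta_i)\mid\mathbf x_0]=[\boldsymbol\Gamma_m\mathbf e_t]_a+1_{m=1}\boldsymbol\mu_a^{\mathsf T}\bar{\mathbf x}_0+o(1), \tag{3}$$

$$[\mathbf T_m]_a=[\boldsymbol\Gamma_m\mathbf e_t]_a+1_{m=1}\boldsymbol\mu_a^{\mathsf T}\bar{\mathbf x}_0+\frac p{n_a}Y_{m,a}+o(1), \tag{4}$$

*where*

$$Y_{m,a}=p^{-(m+1)/2}\sum_{i\in\mathcal C_a}\ \sum_{\substack{j_1,\dots,j_m>3\\ \text{distinct}}}\ \prod_{s=1}^m\bar{\mathbf z}_{0j_s}^{\mathsf T}\bar{\mathbf z}_{ij_s}.$$

*Proof.* By Assumption 2, $\|\mathbf x_i\|^2$ stochastically dominates a fixed multiple of a chi-square variable with order $p$ degrees of freedom. So $\sqrt p/\|\mathbf x_i\|$ has bounded moments of any fixed order. With $\psi_i=(\|\mathbf x_i\|^2-p)/\sqrt p$, it equals $1-\psi_i/(2\sqrt p)+O(p^{-1})$ in every $L^r$. Setting $\mathbf u=\mathbf x_0/\|\mathbf x_0\|$ and $\xi=\mathbf u^{\mathsf T}\mathbf x_i$, we get

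$$\sqrt p\,H_m(\theta_i)=\sqrt p\,H_m(\xi)-\tfrac12\psi_i\,\xi H_m'(\xi)+O_{L^2}(p^{-1/2}). \tag{5}$$

The quantities $\|\mathbf u\|_\infty$, $\mathbf u^{\mathsf T}\boldsymbol\mu_a$ and $\mathbf u^{\mathsf T}\operatorname{Cov}(\mathbf x_i,\psi_i)$ tend to zero in probability, the last two because $\mathbf u$ is tested against bounded deterministic vectors. By Lyapunov's theorem given $\mathbf x_0$, $\xi$ is asymptotically standard Gaussian and independent of $\psi_i$. All conditional moments are bounded. The second term of (5) thus has conditional mean $-1_{m=2}\operatorname{tr}\mathbf M_{2,a}/\sqrt p+o(1)$.

For the first term, let $b_m=\langle\mathbf M_{m,a},\mathbf u^{\otimes m}\rangle$. The conditional means of $H_1(\xi),H_2(\xi),H_3(\xi)$ are $b_1$, $b_2+b_1^2$ and $b_3+3b_1b_2+b_1^3$. Summing over independent blocks gives, in every $L^r$,

$$\langle\mathbf M_{2,a},\mathbf x_0^{\otimes2}\rangle=\operatorname{tr}\mathbf M_{2,a}+\sqrt p\,[\boldsymbol\Gamma_2\mathbf e_t]_a+O(p^{1/4}),\qquad \langle\mathbf M_{3,a},\mathbf x_0^{\otimes3}\rangle=p\,[\boldsymbol\Gamma_3\mathbf e_t]_a+O(\sqrt p).$$

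Each $b_m$ is therefore $O(p^{-1/2})$, so products of them are negligible. The trace terms cancel, and (3) follows.

Next let $s_r=p^{-r/2}\sum_{j>3}(\bar{\mathbf z}_{0j}^{\mathsf T}\bar{\mathbf z}_{ij})^r$. The inner sum in $Y_{m,a}$, divided by $p^{m/2}$, equals $s_1$, $s_1^2-s_2$ or $s_1^3-3s_1s_2+2s_3$. In every $L^r$ we have $s_1-\theta_i\to0$, $s_2\to1$ and $s_3\to0$. This normalized sum thus differs from $H_m(\theta_i)$ by $o(1)$ in $L^2$, and it has mean zero given $\mathbf x_0$. The differences are independent over $i$ given $\mathbf x_0$. After centering, their sum times $\sqrt p/n_a$ is $o(1)$ in $L^2$, which gives (4). ∎

### A.2 Making a few blocks Gaussian

Fix $\beta\in(0,0.3]$ such that $\pi_{aj}$, $\nabla\pi_{aj}$ and $\phi$, multiplied by any fixed polynomial, are $O(e^{-\beta\|\mathbf z\|^2})$. In case (A), such a $\beta=\beta(K,\sigma)$ exists because $\pi_{aj}$ is a Gaussian convolution of a sub-Gaussian law. In case (B), take $\beta=0.3$ and set $\sigma=1$. Every signed density below is $O(e^{-\beta\|\mathbf z\|^2})$.

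Say that a signed density has *order* $s$ if its moments of each degree $r<s$ are $O(\varepsilon^{s-r})$. Orders add under tensor products. By Assumption 1, $\pi_{aj}-\phi$ has order 3.

Let $\mathcal B$ be a set of at most six blocks, all but at most three of which are standard Gaussian in both classes. Put $d=k|\mathcal B|$, and let $\mathbf R\in\mathbb R^{d\times(n+1)}$ be the corresponding rows of the data matrix. Let $h(\mathbf R)$ be the expectation of $F$ over all other rows. It is $O(d)$-invariant. Write $\varpi_i$ for the density of column $i$ of $\mathbf R$. For signed densities $u$ and $v=(v_i)_{i=1}^n$ on $\mathbb R^d$, define

$$I(u)=\int h\;u\otimes\bigotimes_{i=1}^n\varpi_i,\qquad I(u,v)=\sum_{i=1}^n\int h\;u\otimes v_i\otimes\bigotimes_{i'\ne0,i}\varpi_{i'} .$$

Here $u$ occupies column $0$ and $v_i$ occupies column $i$. Let $I_0$ denote the same integrals with every $\varpi$ replaced by $\phi$.

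**Lemma 3.** *Suppose $u$ has order $s$, and each $v_i$ has mass zero and order $s'$. Then*

$$I_0(u)=O(\varepsilon^s),\qquad I(u)=I_0(u)+I_0(u,\varpi-\phi)+O(\varepsilon^{s+2}), \tag{6}$$

$$I_0(u,v)=O(\varepsilon^{s+s'-2}),\qquad I(u,v)=I_0(u,v)+O(\varepsilon^{s+s'-1}). \tag{7}$$

*In particular, $I(u)=I_0(u)+O(\varepsilon^{s+1})$.*

*Proof. Step 1: a large symmetry group.* We can write $h(\mathbf R)=\mathbb E\,\Phi\binom{\mathbf R}{\sigma\mathbf W}$, where $\mathbf W$ is a standard Gaussian $q'\times(n+1)$ matrix, $|\Phi|\le1$, and $\Phi$ is $O(d+q')$-invariant.

In case (B), use the $q'\ge q-d$ Gaussian rows outside $\mathcal B$. In case (A), the rows outside $\mathcal B$ have the form $\mathbf Y+\sigma\mathbf W'$, with $\mathbf W'$ standard Gaussian and independent of $\mathbf Y$. Given $\mathbf Y$, rotate them so that $\mathbf Y$ occupies only $n+1$ rows. The remaining $q'=p-d-n-1\ge p/2$ rows are pure noise. In both cases, $\Phi$ is the average of $F$ over the other rows.

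*Step 2: a second moment bound.* For a signed density $U$ on $\mathbb R^D$, set

$$\|U\|_{(\rho)}^2=\sum_{r\ge0}\frac{\rho^r}{r!}\left\|\int\mathbf H_r(\mathbf z/\sigma)U(\mathbf z)\,d\mathbf z\right\|_F^2 .$$

This Hilbert norm is increasing in $\rho$ and multiplicative under tensor products. If $\phi_\sigma$ is the $\mathcal N(0,\sigma^2\mathbf I)$ density, then $\|U\|_{(1)}^2=\int U^2/\phi_\sigma$. For $\rho<1$, Mehler's formula and Minkowski's inequality give

$$\|U\|_{(\rho)}\le(1-\rho^2)^{-D/4}\int|U(\mathbf z)|\,e^{\rho\|\mathbf z\|^2/(2\sigma^2)}d\mathbf z. \tag{8}$$

Suppose $L=U/\phi_\sigma$ is square integrable under $\phi_\sigma$ on $\mathbb R^{d\times(n+1)}$. Let $\mathbf Z$ be a $(d+q')\times(n+1)$ matrix with i.i.d. $\mathcal N(0,\sigma^2)$ entries, and let $\mathbf O$ be Haar orthogonal. Writing "top" for the first $d$ rows, invariance gives

$$\int hU=\mathbb E\big[\Phi(\mathbf Z)\,\mathbb E_{\mathbf O}L((\mathbf O\mathbf Z)_{\rm top})\big].$$

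By Cauchy–Schwarz, its square is at most $\mathbb E[L(\mathbf Z_{\rm top})L((\mathbf O\mathbf Z)_{\rm top})]$. Given $\mathbf O$, matching columns of the two arguments have cross-correlation $\boldsymbol\Omega$, the $d\times d$ corner of $\mathbf O$. The Hermite expansion of $L$ then yields

$$\left(\int hU\right)^2\le\mathbb E\|U\|_{(\rho)}^2,\qquad \rho=\|\boldsymbol\Omega\|. \tag{9}$$

The spherical cap bound and a fixed net in dimension $d$ give ${\rm P}(\rho>x)\le Ce^{-0.49q'x^2}$. With $\tau=\rho+\varepsilon^2$, it follows that for each fixed $r$,

$$\mathbb E\big[\tau^re^{0.46q'\rho^2}\big]=O(\varepsilon^{2r}). \tag{10}$$

*Step 3: truncation.* For complex $\zeta,\eta$, define

$$\Xi(\zeta,\eta)=u\otimes\bigotimes_{i=1}^n\big(\phi+\zeta(\varpi_i-\phi)+\eta v_i\big).$$

The four assertions are bounds on $\int hU$ for the following choices of $U$:

$$\Xi(0,0),\quad \Xi(1,0)-\Xi(0,0)-\partial_\zeta\Xi(0,0),\quad \partial_\eta\Xi(0,0),\quad \partial_\eta\Xi(1,0)-\partial_\eta\Xi(0,0).$$

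In case (B), (9) applies to them directly, and we put $\rho_0=1$.

In case (A), put $\rho_0=\beta\sigma^2$. Each $U$ satisfies $|U|\le CC_0^ne^{-\beta\|\mathbf R\|_F^2}$, where $C_0$ denotes constants depending only on $k,K,\sigma$. Let $U'$ be its restriction to $\{\|\mathbf R\|_F^2\le An\}$. For large $A=A(k,K,\sigma)$, (8) gives

$$\int|U-U'|+\|U-U'\|_{(\rho_0)}=O(e^{-n}).$$

Also $\|U'\|_{(1)}\le\sup|U'/\phi_\sigma|\le Ce^{C_0n}$. If $\alpha$ is small enough, the event $\rho>\rho_0$ contributes $O(e^{-n})$ to (9) applied to $U'$. In both cases, therefore,

$$\left(\int hU\right)^2\le C\,\mathbb E\big[\|U\|_{(\rho)}^21_{\rho\le\rho_0}\big]+O(e^{-n}). \tag{11}$$

*Step 4: Cauchy estimates.* Fix $\rho\le\rho_0$. A signed density $w$ on $\mathbb R^d$ of order $s$ has $\|w\|_{(\rho_0)}=O(1)$, and hence

$$\|w\|_{(\rho)}^2\le C\sum_{r<s}\rho^r\varepsilon^{2(s-r)}+C\rho^s\le C\tau^s .$$

Take $|\zeta|\le1.01+(n\tau^3)^{-1/2}$ and $|\eta|\le(n\tau^{s'})^{-1/2}$. Each training factor of $\Xi$ has mass one, so its squared norm is at most

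$$1+\big(\|\phi-\phi_\sigma\|_{(\rho)}+1.01\|\varpi_i-\phi\|_{(\rho)}+C/\sqrt n\big)^2 .$$

In case (A), $\phi-\phi_\sigma$ has order 2, so this is at most $\exp(C_0\rho^2+C/n)$. In case (B), $\phi=\phi_\sigma$ and $1+\|\varpi_i-\phi\|_{(\rho)}^2\le(1+\chi^2\rho^2+C/p)^3$, so it is at most $\exp(3.15\chi^2\rho^2+C/n)$. Decreasing $\alpha$ in case (A), or using $7n\chi^2\le q$ in case (B), we obtain

$$\|\Xi(\zeta,\eta)\|_{(\rho)}^2\le C\tau^se^{0.46q'\rho^2}.$$

By Cauchy's estimates, the squared norms of the four densities $U$ obey this bound multiplied by $1$, $(n\tau^3)^2$, $n\tau^{s'}$ and $n^2\tau^{s'+3}$, respectively. Since $n\asymp\varepsilon^{-4}$, (10) and (11) give the four assertions. ∎

Applied to $\mathcal B=\{1,2,3\}$, Lemma 3 gives $I(\varpi_0)=I_0(\phi)+O(\varepsilon)$. Making these three blocks standard Gaussian thus changes the law of the Gram matrix by $o(1)$ in total variation. It changes the parameters in Theorems 1 and 3 by $o(1)$. **We assume from now on that blocks 1, 2, 3 are standard Gaussian in both classes and belong to $\mathcal B$.**

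### A.3 An exchange rule

A *monomial of type* $(l,m,l')$ is a product over $\nu=l+m+l'\le3$ distinct coordinates $c$. It has $l$ factors $x_0[c]^2-1$, $m$ factors $x_0[c]x_i[c]$, and $l'$ factors $x_i[c]^2-1$. Write it as $P(\mathbf x_0)P'(\mathbf x_i)$. Then $P\phi$ has order $s=2l+m$ and $P'\phi$ has order $s'=m+2l'$.

Taking the coordinates in the first three blocks, define

$$\Lambda_a(l,m,l')=p^{(\nu-1)/2}\sum_{i\in\mathcal C_a}\mathbb E_t[F\,P(\mathbf x_0)P'(\mathbf x_i)]\qquad(m+l'\ge1),$$

and $\Lambda(l)=p^{l/2}\mathbb E_t[F\,P(\mathbf x_0)]$ for type $(l,0,0)$.

Now take a monomial on *any* coordinates of $\mathcal B$. Suppose $u-P\phi$ has order $s+1$. Suppose also that $v_i-P'\phi$ has mass zero and order $s'+1$ for $i\in\mathcal C_a$, with $v_i=0$ otherwise. Then, for the two kinds of types respectively,

$$I(u,v)=p^{-(\nu-1)/2}\big(\Lambda_a(l,m,l')+O(\varepsilon)\big),\qquad I(u)=p^{-l/2}\big(\Lambda(l)+O(\varepsilon)\big). \tag{12}$$

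The same holds for $I_0$, and every $\Lambda$ is $O(1)$.

Indeed, Lemma 3 lets us replace $I,u,v_i$ by $I_0,P\phi,P'\phi$ within these errors. By invariance of $h$, the resulting Gaussian integral does not depend on which coordinates of $\mathcal B$ are used. The definition of $\Lambda$ is itself an instance of the left side of (12), so it has the same approximate value.

### A.4 Perturbing the law of the test datum

For $j>3$, let $u_j$ be a signed density on $\mathbb R^k$ with mass zero and order 3. Let $A_j$ be the integral of $F$ when $\pi_j^t$ is replaced by $u_j$. Set $\mathbf N_r^j=\int\mathbf H_ru_j$, and let $\mathbf N_r$ be the block diagonal tensor with these blocks.

**Lemma 4.** *We have*

$$\sum_jA_j=\frac{\operatorname{tr}\mathbf N_2}{2\sqrt p}\Lambda(1)+\frac{\operatorname{tr}^2\mathbf N_4}{8p}\Lambda(2)+\sum_{a=1}^2\sum_{(l,m,l')}\frac{\langle\operatorname{tr}^l\mathbf N_{m+2l},\operatorname{tr}^{l'}\mathbf M_{m+2l',a}\rangle}{2^{l+l'}m!\,p^{(\nu-1)/2}}\Lambda_a(l,m,l')+O(\varepsilon), \tag{13}$$

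*where the types are $(0,1,0),(0,2,0),(0,3,0),(1,1,0),(0,1,1),(1,1,1)$.*

*Proof.* Take $\mathcal B=\{1,2,3,j\}$, and extend $u_j$ by $\phi$ on the first three blocks. By (6),

$$A_j=I_0(u_j)+I_0(u_j,\varpi-\phi)+O(\varepsilon^5).$$

Let $\mathbf M_{r,a}^j$ be block $j$ of $\mathbf M_{r,a}$. In the first term, replace $u_j$ by $\sum_{r=1}^4\langle\mathbf N_r^j,\mathbf H_r\rangle\phi/r!$. The remainder has order 5. In the second term, stop this expansion at $r=3$, and replace $\varpi_i-\phi$ by $\sum_{r=1}^3\langle\mathbf M_{r,a}^j,\mathbf H_r\rangle\phi/r!$ for $i\in\mathcal C_a$. Both remainders have mass zero and order 4. By (6) and (7), the total error is $O(\varepsilon^5)$.

What remains involves the tensors $\mathbb E[h(\mathbf R)\mathbf H_r(\mathbf R_0)\otimes\mathbf H_{r'}(\mathbf R_i)]$, where $\mathbf R$ is standard Gaussian with columns $\mathbf R_i$. These are $O(d)$-invariant. By the first fundamental theorem of invariant theory [19], such a tensor vanishes if it has an odd number of indices. Otherwise it is a linear combination of products of Kronecker deltas, one product for each pairing of the indices.

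Giving a distinct coordinate to each pair isolates the coefficient of one pairing. If there are $l$ pairs among the first $r$ indices, $l'$ among the last $r'$, and $m$ across, this coefficient is the Gaussian integral of $h$ against a monomial of type $(l,m,l')$. There are $r!\,r'!/(2^{l+l'}l!\,l'!\,m!)$ such pairings.

We thus obtain the six listed types and the types $(2,0,0)$, $(1,0,0)$, $(1,0,1)$. The six listed types have coefficients $O(\varepsilon^{6-2\nu})$, and $(2,0,0)$ has a bounded coefficient. By (12), these give the contribution of block $j$ to the last two terms of (13), with error $O(\varepsilon^5)$.

The remaining two types must be treated together. They contribute

$$\tfrac12\operatorname{tr}\mathbf N_2^j\Big(\lambda+\tfrac12\sum_a\operatorname{tr}\mathbf M_{2,a}^j\,\lambda_a\Big),$$

where $\lambda$ is the Gaussian integral of type $(1,0,0)$, and $\lambda_a$ is that of type $(1,0,1)$ summed over $i\in\mathcal C_a$.

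Apply (6) to $u=(x[1]^2-1)\varpi_0$. This has order 2, and differs from $(x[1]^2-1)\phi$ by a density of order 5. Expand $\varpi-\phi$ as before. Odd degrees vanish, and coordinate 1 cannot be paired with a coordinate of block $j$. Hence

$$p^{-1/2}\Lambda(1)=I(u)=\lambda+\tfrac12\sum_a\operatorname{tr}\mathbf M_{2,a}^j\,\lambda_a+O(\varepsilon^4).$$

Since $\operatorname{tr}\mathbf N_2^j=O(\varepsilon)$, this gives the first term of (13), again with error $O(\varepsilon^5)$. Summing over the $O(\varepsilon^{-4})$ blocks proves the lemma. ∎

### A.5 Identification of the terms

*Terms with $l+l'\ge1$.* For angular $F$, we claim that

$$\Lambda(1),\ \Lambda(2),\ \Lambda_a(1,1,0),\ \Lambda_a(0,1,1),\ \Lambda_a(1,1,1)=O(\varepsilon). \tag{14}$$

Remove one factor $x[c]^2-1$ from the monomial concerned. Multiply the density of the data by the remaining monomial, and let $w$ be the resulting signed density of the datum whose factor was removed. Since $F$ is unchanged by rescaling that datum, its integral vanishes when $w$ is replaced by $-\operatorname{div}(\mathbf xw)$.

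This divergence is a sum over blocks. For $j>3$, the block density $\pi$ becomes $-\operatorname{div}(\mathbf z\pi)$. This operation multiplies moments of degree $r$ by $r$, so

$$-\operatorname{div}(\mathbf z\pi)-(\|\mathbf z\|^2-k)\phi$$

has mass zero and order 3. To leading order, each coordinate of block $j$ therefore restores the removed factor.

Sum over $i\in\mathcal C_a$ when the monomial involves a training datum, and normalize as in the definition of $\Lambda$. By (12), each block $j>3$ contributes $k\Lambda+O(\varepsilon)$. In the first three blocks the operation preserves the order, which is two less than that of the full monomial. By Lemma 3, these blocks contribute $O(\varepsilon^{-2})$. Hence

$$0=(p-3k)(\Lambda+O(\varepsilon))+O(\sqrt p),$$

which proves (14).

*Terms with $l=l'=0$.* Put $\boldsymbol\Lambda_m=\{\Lambda_a(0,m,0)\}_{a=1}^2$. Expanding the inner products in $Y_{m,a}$ gives $p^m(1+O(p^{-1}))$ tuples of coordinates in distinct blocks. For any block density $\pi$, the difference $\bar z[c]\pi-z[c]\phi$ has mass zero and order 2. So (12) applies to each tuple with type $(0,m,0)$, and

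$$\mathbb E_t[FY_{m,a}]=[\boldsymbol\Lambda_m]_a+O(\varepsilon). \tag{15}$$

Now apply Lemma 4 to $u_j=(\boldsymbol\mu_a^j)^{\mathsf T}\bar{\mathbf z}\,\pi_j^t$, where $\boldsymbol\mu_a^j$ is block $j$ of $\boldsymbol\mu_a$. Here $\mathbf N_1^j=\boldsymbol\mu_a^j+O(\varepsilon^3)$, and $\mathbf N_r^j=O(\varepsilon^2)$ for $r\ge2$. All coefficients in (13) are bounded, and those of types $(0,2,0)$ and $(0,3,0)$ tend to zero. With (14),

$$\mathbb E_t[F\boldsymbol\mu_a^{\mathsf T}\bar{\mathbf x}_0]=[\boldsymbol\Gamma_1\boldsymbol\Lambda_1]_a+o(1). \tag{16}$$

Combining (4), (15) and (16) gives

$$\mathbb E_t[F(\mathbf T_m-\boldsymbol\Gamma_m\mathbf e_t)]=\frac1{m!}\mathbf V_m\boldsymbol\Lambda_m+o(1). \tag{17}$$

Finally, apply Lemma 4 to $u_j=\pi_{2j}-\pi_{1j}$, for which $\sum_jA_j=\frac d{dt}\mathbb E_tF$. Here $\mathbf N_m=\mathbf M_{m,2}-\mathbf M_{m,1}$, with an error per block of $0$, $O(p^{-1})$ and $O(p^{-1/2})$ for $m=1,2,3$. All coefficients are bounded by Assumption 1, so (14) gives

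$$\frac d{dt}\mathbb E_tF=\sum_{m=1}^3\frac1{m!}\boldsymbol\delta_m^{\mathsf T}\boldsymbol\Lambda_m+o(1). \tag{18}$$

Equations (17) and (18) prove (2).

### A.6 Integration along the path

We have $\ell_t=g+(\frac12-t)\mathfrak J$. For fixed $A$ and angular $F$, the function

$$F_t=F\,1_{|g|\le A}\exp\left(\int_t^1\ell_s\,ds\right)$$

is angular and uniformly bounded. Since (2) is uniform in the test function, $\frac d{dt}\mathbb E_tF_t=o(1)$.

Let $p_1,p_2$ be the densities of $\boldsymbol\Theta$ under the two classes, with respect to a common measure. Integrating in $t$ and taking the supremum over $F$ gives

$$\int_{|g|\le A}|p_2-e^gp_1|\to0. \tag{19}$$

The expectation in Theorem 1 equals $\frac12\int|p_2-e^gp_1|/(1+e^g)$. It is therefore at most $o(1)+{\rm P}(|g|>A)$. By Lemma 2, $g$ is bounded in $L^2$. Letting $A\to\infty$ completes the proof. ∎

## Appendix B. Proof of Theorem 2

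Given $\mathbf x_0$, the vectors $(H_m(\theta_i))_{m=1}^3$ are independent, identically distributed within each class, and have bounded fourth moments. The proof of Lemma 2, which does not use the bounds on $n$, shows that $\theta_i$ is conditionally asymptotically standard Gaussian. The conditional covariance of these vectors thus tends to $\operatorname{diag}(1,2,6)$ in probability.

By Lyapunov's theorem, the vectors $\mathbf T_m-\mathbb E[\mathbf T_m\mid\mathbf x_0]$ are asymptotically $\mathcal N(0,m!\mathbf D)$, independent of one another and of $\mathbf x_0$. Their conditional means are given by (3). The only random part of these means is $\{\boldsymbol\mu_b^{\mathsf T}\bar{\mathbf x}_0\}_{b=1}^2$. It is asymptotically $\mathcal N(0,\boldsymbol\Gamma_1)$, again by Lyapunov's theorem. This proves the result. ∎

## Appendix C. Proof of Theorem 3

In deriving (2), scale invariance was used only for (14). Let $F$ now be any invariant function with $|F|\le1$.

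Since $\|\operatorname{tr}\mathbf S_a\|=o(\sqrt p)$, the types $(1,1,0)$, $(0,1,1)$ and $(1,1,1)$ have coefficients $o(1)$ in both applications of Lemma 4. The same assumption gives $\|\operatorname{Cov}_t(\mathbf x_0,\|\mathbf x_0\|^2)\|=o(\sqrt p)$, so in the first application the coefficient of $\Lambda(1)$ is $o(1)$. That of $\Lambda(2)$ is $O(\varepsilon^2)$. Hence (16) and (17) still hold, while (18) gains bounded multiples of $\Lambda(1)$ and $\Lambda(2)$.

To identify these two terms, let $r_j$ be the residual of the affine regression of $\|\mathbf z_{0j}\|^2$ on $\mathbf z_{0j}$ under $\mathbb E_t$. The squared norms of the regression slopes sum to $o(p)$. Therefore

$$p^{-1/2}\sum_{j>3}r_j=\bar\psi+o_{L^4}(1),\qquad p^{-1}\sum_{j>3}r_j^2=v(t)+o_{L^2}(1),$$

where $v(t)=\operatorname{Var}_t\psi$ is bounded away from zero by Assumption 2.

The signed density $r_j\pi_j^t$ has vanishing moments of degrees zero and one. Its second moment matrix $\mathbf B_j$ has trace $\mathbb E_tr_j^2$. It thus equals $\frac12\langle\mathbf B_j,\mathbf H_2\rangle\phi$ up to a density of order 3. Off-diagonal entries of $\mathbf B_j$ contribute nothing to $I_0$, since $h$ is invariant under a sign change of any row. Applying (12) to single blocks and to pairs of distinct blocks gives

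$$\mathbb E_t[F\bar\psi]=\tfrac12v(t)\Lambda(1)+o(1),\qquad \mathbb E_t[F(\bar\psi^2-v(t))]=\tfrac14v(t)^2\Lambda(2)+o(1).$$

So (2) holds for all invariant $F$ once a quadratic polynomial in $\psi$, with bounded coefficients, is added to $\ell_t$. Repeating Section A.6 on the event $|g|+|\psi|\le A$ gives (19) for the Gram matrix, with $e^g$ replaced by $e^{g+\wp(\psi)}$ for another such polynomial $\wp$. Consequently,

$$R_{\rm inv}=\tfrac12\mathbb E_0\min\big(1,e^{g+\wp(\psi)}\big)+o(1).$$

Pass to a subsequence on which all parameters converge. We have $\operatorname{Cov}(\psi,\boldsymbol\mu_b^{\mathsf T}\mathbf x)\to0$, so the argument of Appendix B shows that under $\mathcal C_a$ the pair $(g,\psi)$ converges in law to

$$\mathcal L_a=\mathcal N((-1)^a\mathfrak J/2,\mathfrak J)\otimes\mathcal N(t_a,v_a).$$

The analogue of (19) implies $d\mathcal L_2/d\mathcal L_1=e^{g+\wp(\psi)}$. Hence $R_{\rm inv}$ converges to the Bayes error between $\mathcal L_1$ and $\mathcal L_2$. If $\mathfrak J>0$, rescaling the first coordinate gives the stated laws. If $\mathfrak J=0$, that coordinate is uninformative in both descriptions. ∎
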